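\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\avg}{avg}

\title{Community Detection with Node Attributes\\ of Unknown Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Node attributes that are independent of the communities can lower the detectability threshold of a sparse stochastic block model, provided one knows how they modulate the edges. We study what remains of this gain when the table of attribute effects is only known to lie in a set $\Theta$. We assume a fixed number of equally likely communities, known bounded degrees between categories that do not depend on the community, and $o(n)$ attribute categories. For every $\Theta$ we bound the difficulty from both sides by one number $\kappa$, the logarithm of the largest number of tables in $\Theta$ whose pairwise overlaps lie below the Kesten--Stigum threshold. Three statements hold, up to an arbitrarily small change of the degrees. If $\kappa$ is at most a small multiple of $n$, an algorithm given a list precomputed from $\Theta$ achieves weak recovery in time $e^{O(\kappa)}n^{O(1)}$. Polynomials of degree at most a small multiple of $\min(\kappa,n)$ cannot reliably detect the communities. For two communities, weak recovery is impossible once $\kappa$ exceeds a large multiple of $n$. For two communities and an unstructured table on $R$ equal categories of equal density, $\kappa$ has order $R^2$ throughout the region between the thresholds with and without attributes. Finally, if noisy XOR is hard, then $n^{\zeta}$ categories, for any $\zeta>0$, defeat every polynomial-time algorithm at any constant signal-to-noise ratio.
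\end{abstract}

\section{Introduction}

Data on a social network usually come with attributes of its members, such as age, occupation or location. An attribute can help to find communities even if it is independent of them, because ties between some kinds of people say more about communities than ties between others. Y.~Li \cite{Li} made this point for the sparse stochastic block model (SBM). Li predicted the detectability threshold from a multi-type branching process and showed in an example that it improves on the threshold without attributes. The calculation assumes that the effect of every pair of attribute categories is known. There is one category for each combination of attribute values, so this table of effects can be large, and it has to be learned together with the communities.

Thresholds for a fixed model have been studied extensively. A.~Decelle et al.~\cite{DKMZ} predicted that efficient detection begins at the Kesten--Stigum (KS) threshold. E.~Mossel et al.~\cite{MNS1,MNS2} and L.~Massouli\'e \cite{Mas} settled the case of two communities, and E.~Abbe and C.~Sandon \cite{AS} reached the threshold in general. S.~Heimlicher et al.~\cite{HLM} conjectured the threshold for labelled edges. L.~Stephan and L.~Massouli\'e \cite{SM} analysed weighted non-backtracking matrices in low-rank models, which reach that threshold for two communities when the weights are computed from the parameters. Converses for two communities follow from information percolation \cite{PW,AB}. S.~Gong et al.~\cite{GHL} recently found the threshold for several networks with high-dimensional covariates. Evidence of hardness below the KS threshold comes mainly from low-degree polynomials \cite{HS,BBKMW,Kun,SW,DHSS}.

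Unknown parameters are usually regarded as a lesser difficulty. A.~Decelle et al.~\cite{DKMZ} and M.~Newman and A.~Clauset \cite{NC} fit them by expectation-maximization. When the degrees diverge, E.~Abbe and C.~Sandon \cite{AS2} and S.~Yun and A.~Prouti\`ere \cite{YP} achieved optimal recovery without knowing them. We are not aware of a result that determines the cost of a growing number of unknown effects at bounded degree.

In this paper we treat an arbitrary set $\Theta$ of possible tables in Li's model, with uniform communities, balanced and known degrees, and $o(n)$ categories. We extend the KS ratio from one table to a pair of tables, and let $\kappa$ be the logarithm of the largest number of tables in $\Theta$ that are pairwise below the threshold. Theorem~\ref{main} gives three regimes, up to an arbitrarily small change of the degrees.
\begin{center}
\begin{tabular}{ll}
$\kappa=O(\log n)$ & weak recovery in polynomial time\\
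$\log n\ll\kappa\ll n$ & weak recovery in time $e^{O(\kappa)}$; degree $o(\kappa)$ fails\\
$\kappa\gg n$ & weak recovery impossible (two communities)
\end{tabular}
\end{center}
The algorithm uses a list that depends on $\Theta$ but not on the graph. The degree bound is a theorem about polynomials, and only evidence about general algorithms.

The two thresholds compared by Li then acquire a new meaning. Take two communities and an unstructured table on $R$ equal categories of equal density. The threshold with attributes is reached in polynomial time for $R=O(\sqrt{\log n})$, and by a slower algorithm for $R\ll\sqrt n$. Once $R\gg\sqrt{\log n}$, however, polynomials of degree $O(\log n)$ get no further than the threshold \emph{without} attributes. Two symmetric communities have no gap of this kind when the parameters are known. We also give a reduction from noisy XOR, which applies to all polynomial-time algorithms when $R$ is a small power of $n$.

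Our algorithm builds on the self-avoiding walks and cross-validation of S.~Hopkins and D.~Steurer \cite{HS}. The lower bound uses the two-replica method of A.~Bandeira et al.~\cite{BBKMW,FP}. The number $\kappa$ is analogous to the statistical query dimension of A.~Blum et al.~\cite{Blum}. The main new step turns an upper bound on $\kappa$ into an algorithm, without losing a constant factor in the signal-to-noise ratio.

\section{Model}

There are $n$ nodes. Node $u$ has an observed category $r_u\in[R]$, and category $a$ is a set $V_a$ of $n_a$ nodes. We assume $R=o(n)$. The communities $x_u\in[K]$ are independent and uniform. Given $x$, the entries $A_{uv}$, $u<v$, of the adjacency matrix are independent, with
\begin{equation}\label{model}
\PP_\lambda(A_{uv}=1\mid x)=p_{uv}\bigl(1+\lambda_{uv}(x_u,x_v)\bigr),\qquad p_{uv}=c_{uv}/n .
\end{equation}
Node subscripts stand for categories, so $c_{uv}=c_{r_ur_v}$ and $\lambda_{uv}=\lambda_{r_ur_v}$. The densities $c_{ab}=c_{ba}\in[0,d]$ are known. The unknown \emph{table} $\lambda$ satisfies
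\[
\lambda_{ab}(i,j)=\lambda_{ba}(j,i)\ge-1,\qquad \sum_j\lambda_{ab}(i,j)=0 .
\]
The last condition is the equal-degree condition of \cite{Li}. The constants $K\ge2$ and $d\ge1$ are fixed, and everything else may depend on $n$. Note that $|\lambda|\le K$. We put $\Delta=dK^2$. For $K=2$ we use labels $\pm1$ and write $\lambda_{ab}(i,j)=\lambda_{ab}\,ij$ with $\lambda_{ab}\in[-1,1]$.

We write $\PP_0$ for the law with the zero table, under which the graph is independent of $x$. We write $\PP_\mu$ for the law when $\lambda$ is drawn from a prior $\mu$.

An estimator returns a score $y\in[-1,1]^n$. Renaming the communities inside one category only changes the table, so we measure accuracy category by category:
\[
\ov(y)=\frac1n\sum_{a\in[R]}\sum_{i\in[K]}\Bigl|\sum_{u\in V_a}y_u\Bigl(\one[x_u=i]-\frac1K\Bigr)\Bigr| .
\]
For $K=2$ this is $n^{-1}\sum_a|\sum_{u\in V_a}y_ux_u|$. A score independent of $x$ has expected overlap $o(1)$. \emph{Weak recovery on $\Theta$} means that $\E_\lambda\ov(y)$ is bounded away from zero, uniformly over $\lambda\in\Theta$.

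Let $g_{uv}=\one[x_u=x_v]-1/K$. Let $\avg_{u\sim v}$ denote the average over a uniform node $u$ and a uniform node $v$ in the category of $u$. By Cauchy--Schwarz,
\begin{equation}\label{ovpair}
\ov(y)^2\le K\avg_{u\sim v}\,y_uy_vg_{uv}.
\end{equation}
Every other average below is uniform, and $L^2$ spaces carry the uniform probability measure.

\section{Detectability threshold in SBM with unknown attribute effects}

For two tables $\lambda,\lambda'$, consider the symmetric operator on $L^2([n]\times[K]^2)$ with kernel
\[
M_{\lambda,\lambda'}\bigl((u,i,i'),(v,j,j')\bigr)=c_{uv}\,\lambda_{uv}(i,j)\,\lambda'_{uv}(i',j'),
\]
and let $\rho(\lambda,\lambda')$ be its operator norm. The kernel is bounded by $\Delta$, so $\rho\le\Delta$. Equivalently, $\rho$ is the spectral radius of the matrix with blocks $\frac{\sqrt{n_an_b}}{nK^2}\,c_{ab}\,\lambda_{ab}\otimes\lambda'_{ab}$. For $K=2$ it is the spectral radius of the $R\times R$ matrix with entries $\frac{\sqrt{n_an_b}}{n}\,c_{ab}\lambda_{ab}\lambda'_{ab}$.

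The number $\rho(\lambda,\lambda)$ is the KS ratio of a known table. It agrees with Li's criterion for $K=2$ and in the $K$-community example of \cite{Li}. In general the tensor product cannot be replaced by the second eigenvalues used there: for $K\ge3$ a block $\lambda_{ab}$ with $a\neq b$ can be nilpotent and still carry information.

For a nonempty set $\Theta$ of tables, define
\[
N_t(\Theta)=\sup\bigl\{N:\ \exists\,\lambda^1,\dots,\lambda^N\in\Theta\text{ with }\rho(\lambda^s,\lambda^{s'})\le t\text{ for all }s\ne s'\bigr\},
\qquad \kappa_t=\log N_t(\Theta).
\]
Repetitions are allowed, so $\kappa_t=\infty$ if some $\lambda\in\Theta$ has $\rho(\lambda,\lambda)\le t$.

\begin{theorem}\label{main}
Let $\eps,\delta\in(0,1)$. There are $C,\gamma>0$, depending only on $K,d,\eps,\delta$, such that the following hold in model \eqref{model} for all large $n$ and every nonempty set $\Theta$ of tables.
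\begin{enumerate}
\item[(a)] Suppose $\kappa_{1+\eps}\le n/C$. There is a randomized algorithm that is given a list precomputed from $\Theta$, the categories and the densities, and uses at most $n^Ce^{C\kappa_{1+\eps}}$ arithmetic operations. Its output satisfies
\[
\inf_{\lambda\in\Theta}\PP_\lambda\bigl(\ov(y)\ge\gamma\bigr)\ge1-\delta,\qquad \PP_0(y=0)=1-o(1).
\]
\item[(b)] There is a prior $\mu$ on $\Theta$ with the following property. Let $f$ and $f_{uv}$ be polynomials in $A$ of degree at most $\min(\kappa_{1-\eps},n)/C$, with $\E_0f^2\le1$ and $\E_0f_{uv}^2\le1$. Then
\begin{equation}\label{low}
\E_\mu f\le C,\qquad \avg_{u\sim v}\E_\mu[f_{uv}g_{uv}]\le C\sqrt{R/n}.
\end{equation}
\item[(c)] If $K=2$ and $\kappa_{1-\eps}\ge Cn$, then \eqref{low} holds with no restriction on the degree. Hence every estimator has $\E_\mu\ov(y)=o(1)$, and no test between $\PP_0$ and $\PP_\mu$ has vanishing error.
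\end{enumerate}
\end{theorem}

Multiplying all densities by a constant multiplies $\rho$ by that constant. The difference between $\kappa_{1+\eps}$ and $\kappa_{1-\eps}$ therefore amounts to a change of the degrees by a factor $1+O(\eps)$. For a single known table, the theorem gives polynomial-time recovery when $\rho(\lambda,\lambda)>1+\eps$, and the lower bounds when $\rho(\lambda,\lambda)\le1-\eps$.

The first bound in \eqref{low} is the usual low-degree bound for detection. The second concerns estimators whose second moment stays bounded on graphs without communities; this normalization differs from that of \cite{SW}. Part (c) cannot hold for all $K$, since for large $K$ exhaustive search succeeds below the KS threshold \cite{AS}.

We prove (b) and (c) here, and (a) in the next two sections. In proofs, $C$ denotes a constant that may change from line to line. For independent uniform labellings $x,x'$, put
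\[
X=\sum_{u<v}\frac{p_{uv}}{1-p_{uv}}\,\lambda_{uv}(x_u,x_v)\,\lambda'_{uv}(x'_u,x'_v),\qquad\text{so that } |X|\le\Delta n .
\]

\begin{lemma}\label{tail}
Let $0<\theta\le1$ and $\theta\rho(\lambda,\lambda')\le1-\eps$. Then $\PP(\theta|X|>t)\le Ce^{-(1+\eps/4)t}$ for $0\le t\le n/C$. If $K=2$, this holds for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $\mathbf M$ be the matrix with entries $\theta M_{\lambda,\lambda'}/(nK^2)$. Then $\|\mathbf M\|\le1-\eps$, $\|\mathbf M\|_F\le\Delta$ and $|\operatorname{tr}\mathbf M|\le\Delta$. Define a vector $\chi$ by
\[
\chi(u,i,i')=K\bigl(\one[x_u=i,\ x'_u=i']-K^{-2}\bigr).
\]
It has $n$ independent, bounded, centred blocks, and its covariance is the identity on the range of $\mathbf M$. Also $|\theta X-\frac12\chi^T\mathbf M\chi|\le C$, so it suffices to treat the quadratic form.

For a small constant $\eta$, write $\mathbf M=\mathbf M_1+\mathbf M_2$, where $\mathbf M_1$ carries the eigenvalues of absolute value above $\eta$. Its range $U$ has dimension at most $\Delta^2/\eta^2$. By the eigenvalue equation, each unit vector $w\in U$ has entries at most $C/\sqrt n$ in absolute value. Bernstein's inequality gives
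\[
\PP(\langle w,\chi\rangle>s)\le\exp\Bigl(-\frac{s^2}{2+Cs/\sqrt n}\Bigr).
\]
Let $\chi_U$ be the projection of $\chi$ on $U$. A union bound over a fine net of the unit sphere of $U$ gives $\PP(\|\chi_U\|^2>2t)\le Ce^{-(1-\eps/8)t}$ for $t\le n/C$. For $K=2$, $\langle w,\chi\rangle$ is a Rademacher sum of variance one, and Hoeffding's inequality removes the restriction on $t$. Since $|\chi^T\mathbf M_1\chi|\le(1-\eps)\|\chi_U\|^2$, in the stated range we get
\[
\PP\bigl(\tfrac12|\chi^T\mathbf M_1\chi|>(1-\eps/2)t\bigr)\le Ce^{-(1-\eps/8)(1+\eps/2)t}\le Ce^{-(1+\eps/4)t}.
\]

For $\mathbf M_2$ we use the Hanson--Wright inequality in the form of \cite{Ada}. It applies because independent bounded blocks have the convex concentration property, by Talagrand's inequality. It states that
\[
\PP\bigl(|\chi^T\mathbf M_2\chi-\operatorname{tr}\mathbf M_2|>s\bigr)\le2\exp\Bigl(-\frac1{C_K}\min\Bigl(\frac{s^2}{\|\mathbf M_2\|_F^2},\frac s{\|\mathbf M_2\|}\Bigr)\Bigr),
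\]
where $C_K$ depends only on $K$. Here $\|\mathbf M_2\|\le\eta$, $\|\mathbf M_2\|_F\le\Delta$ and $|\operatorname{tr}\mathbf M_2|\le\Delta+\Delta^2/\eta$. For small $\eta$ it follows that $\PP(|\chi^T\mathbf M_2\chi|>\eps t)\le Ce^{-2t}$. Adding the two bounds proves the lemma.
\end{proof}

\begin{proposition}\label{prior}
Suppose two independent samples from a prior $\mu$ satisfy $\rho(\lambda,\lambda')>1-\eps$ with probability at most $1/N$. Then \eqref{low} holds for degrees $D\le\min(\log N,n)/C$. If $K=2$ and $\log N\ge\Delta n$, it holds for all degrees.
\end{proposition}

\begin{proof}
Write $e_D(s)=\sum_{k\le D}s^k/k!$. For $s\ge0$ and $0<w\le1$,
\begin{equation}\label{scale}
e_D(s)\le w^{-D}e_D(ws)\le w^{-D}e^{ws}.
\end{equation}
Fix $\lambda,\lambda',\theta$ as in Lemma~\ref{tail}, and let $C_0$ be the constant there. On the event $\theta|X|\le n/C_0$, bound $e_D(\theta|X|)$ by $e^{\theta|X|}$. The complement has probability at most $C_0e^{-n/C_0}$. On it, \eqref{scale} with $w=1/(4C_0\Delta)$ gives $e_D(\theta|X|)\le e^{n/(2C_0)}$ for $D\le n/C$. Therefore
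\begin{equation}\label{Lp}
\|e_D(\theta|X|)\|_{L^{1+\eps/8}}\le C .
\end{equation}
For $K=2$ this holds for every $D$. If $\rho(\lambda,\lambda')\le1-\eps$ we take $\theta=1$. For any other pair we take $\theta=(1-\eps)/\Delta$, and \eqref{scale} and \eqref{Lp} give $\|e_D(|X|)\|_{L^{1+\eps/8}}\le C\theta^{-D}$. This norm is also at most $e^{\Delta n}$. Under either hypothesis of the proposition, its mean over $\lambda,\lambda'$ is thus at most $C$.

Let $Y_e=(A_e-p_e)/\sqrt{p_e(1-p_e)}$ for the pairs $e$ with $p_e>0$. The products $Y^H$ over sets $H$ of such pairs form an orthonormal basis under $\PP_0$. For any function $G(x)$ with values in a Euclidean space,
\[
\E_\mu[Y^HG]=\E\Bigl[G(x)\prod_{uv\in H}\sqrt{\tfrac{p_{uv}}{1-p_{uv}}}\;\lambda_{uv}(x_u,x_v)\Bigr].
\]
Taking squared norms with an independent copy $(\lambda',x')$ gives
\begin{equation}\label{replica}
\sum_{|H|\le D}\|\E_\mu[Y^HG]\|^2\le\E\bigl[\langle G(x),G(x')\rangle\,e_D(X)\bigr].
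\end{equation}
Indeed, expanding $e_D(X)$ produces the terms on the left, together with terms indexed by multisets, which are squared norms as well.

Take $G=1$. Then the right side of \eqref{replica} is at most $C$, and Cauchy--Schwarz gives the first bound in \eqref{low}. Next take $G=(g_{uv})$ with the inner product $\avg_{u\sim v}$. Let $z_u=(\one[x_u=i]-1/K)_{i\in[K]}$, and define $z'_u$ likewise from $x'$. Then
\[
\langle G(x),G(x')\rangle=\sum_a\frac1{nn_a}\Bigl\|\sum_{u\in V_a}z_u\otimes z'_u\Bigr\|^2 .
\]
Each inner sum has independent, bounded, centred terms. So every fixed $L^p$ norm of this expression is $O(R/n)$. By H\"older's inequality, \eqref{replica} is at most $CR/n$, and Cauchy--Schwarz gives the second bound.
\end{proof}

To prove Theorem~\ref{main}(b) and (c), take a sequence of $N=\min(N_{1-\eps},\lceil e^{\Delta n}\rceil)$ tables with pairwise $\rho\le1-\eps$, and let $\mu$ pick a uniform term. Proposition~\ref{prior} gives \eqref{low}. For the last claims of (c), use $f_{uv}=y_uy_v$ with \eqref{ovpair}, and let $f$ be the normalized indicator of the rejection region.

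\section{Propagation along self-avoiding walks}

For a known table, linearized belief propagation sums products of edge weights along paths. We do the same, but the weight of a path is built from several candidate tables at once.

Fix an even $\ell\ge2$ with $(1+\eps)^{\ell+2}\ge16\Delta^8$, and let $t_0=\lceil\Delta^{\ell+2}\rceil$. A \emph{guess} is a sequence $(\lambda^1,\dots,\lambda^t)$ of tables with $1\le t\le t_0$ and $\rho(\lambda^s,\lambda^{s'})\ge1$ for all $s,s'$. It \emph{covers} a table $\lambda$ if
\begin{equation}\label{cover}
\sum_{s\le t}\rho(\lambda,\lambda^s)^{\ell+2}\ge2\Delta^4\sqrt{Q_t},\qquad\text{where }Q_t=\sum_{s,s'\le t}\rho(\lambda^s,\lambda^{s'})^{\ell+2}.
\end{equation}
The left side will measure the signal of our statistic, and $Q_t$ its variance.

A maximal family of pairwise subcritical tables contains a member that overlaps any given $\lambda\in\Theta$ by more than $1+\eps$. That member need not cover $\lambda$, because its own KS ratio may be much larger. We repair this by a recursion, whose depth is bounded as in Novikoff's analysis of the perceptron \cite{Nov}.

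\begin{lemma}\label{list}
If $N=N_{1+\eps}(\Theta)$ is finite, there is a list of at most $t_0N^{t_0}$ guesses such that every table in $\Theta$ is covered by one of them.
\end{lemma}

\begin{proof}
We build a rooted tree. Each vertex carries a sequence of tables and a subset of $\Theta$. The root carries the empty sequence, which covers nothing, and $\Theta$.

At a vertex, remove from its set the tables that satisfy \eqref{cover} with its sequence, and call the rest $\Theta'$. If $\Theta'$ is empty, the vertex is a leaf. Otherwise choose a longest sequence in $\Theta'$ with pairwise $\rho\le1+\eps$. It has at most $N$ terms. For each term $\lambda'$, create a child by appending $\lambda'$ to the sequence of the vertex, and give it the set $\{\lambda\in\Theta':\rho(\lambda,\lambda')>1+\eps\}$. By maximality, the union of these sets is $\Theta'$.

Consider the sequence at a vertex of depth $t$. We have $\rho(\lambda^s,\lambda^{s'})>1+\eps$ for $s\ne s'$ by construction, and for $s=s'$ because $N$ is finite. Hence $\sqrt{Q_t}\ge4\Delta^4t$. On the other hand, each term fails \eqref{cover} with its predecessors, so
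\[
Q_{s+1}\le Q_s+4\Delta^4\sqrt{Q_s}+\Delta^{\ell+2},\qquad Q_0=0 .
\]
By induction, $\sqrt{Q_t}\le2\Delta^4t+\sqrt{\Delta^{\ell+2}t}$. The two bounds force $t\le t_0$. Every table can be followed down the tree until it is removed, so the sequences at the non-root vertices form the required list.
\end{proof}

A \emph{pivot} is a pair $(z,k')\in[n]\times[K]$. A guess and a pivot define a weight on paths with $\ell$ edges:
\begin{equation}\label{weight}
W(u_0,\dots,u_\ell)=\sum_{s\le t}\ \avg_{j_0,\dots,j_\ell\in[K]}\ \lambda^s_{zu_0}(k',j_0)\Bigl(\prod_{h=1}^{\ell}\lambda^s_{u_{h-1}u_h}(j_{h-1},j_h)\Bigr)\lambda^s_{u_\ell z}(j_\ell,k').
\end{equation}
This weight is bounded by a constant and is unchanged when the path is reversed. The pivot is needed because the operators $M_{\lambda,\lambda^s}$ can have unrelated leading eigenvectors. Closing the path through $z$ makes their contributions add up.

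Let $\alpha=2^{-1/\ell}$ and $\eta=(1-\alpha)/2$. Put each pair of nodes independently in class $1$, $2$ or $3$, with probabilities $\alpha,\eta,\eta$. Let $B^k_{uv}=A_{uv}-p_{uv}$ if $uv$ is in class $k$. Let $B^k_{uv}=0$ otherwise, and on the diagonal. Put $q=2\lceil\log_2n\rceil$ and $L=q\ell$, and define
\begin{equation}\label{walk}
S_{uv}=\sum_{\substack{u=u_0,u_1,\dots,u_L=v\\ \text{distinct}}}\ \prod_{k=1}^{q}W(u_{(k-1)\ell},\dots,u_{k\ell})\prod_{h=1}^{L}B^1_{u_{h-1}u_h}.
\end{equation}
We call the $q$ pieces of a walk its \emph{blocks}. Write $\clip$ for the coordinatewise projection on $[-1,1]$, so that $|\clip(s)-s|\le s^2$. With small constants $\theta_1,\theta_2,\theta_3$, the algorithm is as follows.

\begin{enumerate}
\item For each guess in the list and each pivot, compute $S$. Scale each nonzero row to a vector $w$ with $\|w\|^2=n$, and form the candidate $y=\clip(\theta_1w)$.
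\item For each candidate, each $s\le t$ and each $j_0,j_1\in[K]$, put
\[
\omega_{uv}=\lambda^s_{zu}(k',j_0)\,\lambda^s_{uv}(j_0,j_1),\qquad y'_v=\clip\Bigl(\theta_2\sum_u\omega_{uv}B^2_{uv}y_u\Bigr).
\]
\item For each resulting triple $(\omega,y,y')$, compute $J=n^{-1}\sum_{u,v}\omega_{uv}B^3_{uv}y_uy'_v$. If the largest $J$ exceeds $\theta_3$, output its $y$. Otherwise output $0$.
\end{enumerate}

We approximate $S$ by colour coding \cite{AYZ,HS}. Colour the nodes at random with $L+1$ colours. A given walk has distinct colours with probability at least $e^{-L-1}$. Dynamic programming over the set of used colours and the last $\ell$ nodes sums such walks in time $2^Ln^{O(\ell)}$, and rescaling gives an unbiased estimate of $S$. The sum of the absolute values of all terms in \eqref{walk} has expectation at most $nC^L=n^{O(1)}$. So, with probability $1-o(1)$, the average over $n^{O(1)}$ colourings is within $n^{-2}$ of $S$ in every entry. We need this accuracy for only one guess and pivot. The total cost is $n^{O(1)}$ times the length of the list.

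\section{Phase transition in the algorithm}

We now prove Theorem~\ref{main}(a). Fix the true table $\lambda\in\Theta$ and a guess that covers it. We first show that the squared mean of \eqref{walk} grows faster than its variance. One block acts on the mean and on the variance through the kernels
\begin{align*}
T\bigl((u_0,i_0),(u_\ell,i_\ell)\bigr)&=\tfrac12\avg\ W(u_0,\dots,u_\ell)\prod_{h=1}^\ell c_{u_{h-1}u_h}\lambda_{u_{h-1}u_h}(i_{h-1},i_h),\\
V(u_0,u_\ell)&=\tfrac12\avg\ W(u_0,\dots,u_\ell)^2\prod_{h=1}^\ell c_{u_{h-1}u_h}.
\end{align*}
The averages are over the interior nodes and labels, and the factor $\frac12$ is $\alpha^\ell$. The kernel $T$ is bounded and symmetric. Let $\tau$ be its operator norm on $L^2([n]\times[K])$, and put $\sigma=\Delta^4Q_t/2\ge1$.

\begin{lemma}\label{pivot}
For some pivot, $V\le\sigma$ everywhere and $\tau^2\ge2\sigma$.
\end{lemma}

\begin{proof}
A kernel bounded by $\Delta$, with operator norm $\rho$, has its $\ell$th power bounded pointwise by $\Delta^2\rho^{\ell-2}$. Expand $W^2$ in the definition of $V$. The term $(s,s')$ is an average of entries of $M_{\lambda^s,\lambda^{s'}}^\ell$, multiplied by four factors whose product is at most $K^4\le\Delta^2$ in absolute value. Since $\rho(\lambda^s,\lambda^{s'})\ge1$, we get $V\le\sigma$ for every pivot.

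The trace of an operator is the average of the diagonal of its kernel. Since $\ell+2$ is even, some point $o=(z,k,k')$ satisfies
\[
\sum_sM_{\lambda,\lambda^s}^{\ell+2}(o,o)\ge\sum_s\operatorname{tr}M_{\lambda,\lambda^s}^{\ell+2}\ge\sum_s\rho(\lambda,\lambda^s)^{\ell+2}\ge2\Delta^4\sqrt{Q_t}.
\]
Use the pivot $(z,k')$ and the function $f(u,i)=c_{zu}\lambda_{zu}(k,i)$. By \eqref{weight}, the left side equals $2\langle f,Tf\rangle$. As $\|f\|\le\Delta$, we obtain $\tau\ge\Delta^2\sqrt{Q_t}$.
\end{proof}

Fix this pivot. Let $\phi$ be a unit eigenfunction of $T$ with eigenvalue $\pm\tau$. It is bounded by $C$, because $T$ is bounded and $\tau\ge1$. For the same reason, $|T^k|\le C\tau^k$ pointwise for all $k\ge1$. Put $\psi_u=\phi(u,x_u)$ and $Z=n^{-1}\psi^TS\psi$.

\begin{lemma}\label{moments}
$\E\|S\|_F^2\le C\tau^{2q}$, $\ \E Z=(1+o(1))\tau^q$ and $\ \E Z^2=(1+o(1))\tau^{2q}$.
\end{lemma}

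\begin{proof}
Both $\E\|S\|_F^2$ and $n^2\E Z^2$ are sums over ordered pairs of self-avoiding walks. Group the pairs by their \emph{shape}, which records the positions at which the two walks visit the same node. A shape determines the union graph $H$. Let $m$ be the number of maximal common subpaths, counting single vertices, and let $e$ be the number of common edges. Then $|V(H)|-|E(H)|=2-m$. There are at most $(2(L+1)^3)^m$ shapes with a given $m$.

Given labels $i,j$ at its ends, an edge $uv$ contributes
\[
\alpha p_{uv}\lambda_{uv}(i,j)\ \text{ if used once},\qquad
\alpha p_{uv}\bigl[(1+\lambda_{uv}(i,j))(1-2p_{uv})+p_{uv}\bigr]\ \text{ if used twice}.
\]
The second factor lies in $[0,K\alpha p_{uv}]$, and its average over either label is at most $\alpha p_{uv}$.

For any map $\iota:V(H)\to[n]$, multiply the edge factors, the block weights and, in the case of $Z$, the four values of $\phi$ at the ends. Let $\Phi(\iota)$ be the average of this product over independent uniform labels on $V(H)$. The shape contributes the sum of $\Phi(\iota)$ over injective $\iota$. By M\"obius inversion, this is an integer combination, over partitions $\pi$ of $V(H)$, of the sums $\Sigma_\pi$ of $\Phi(\iota)$ over all maps constant on the classes of $\pi$. For partitions with $|V(H)|-k$ classes, the absolute values of the coefficients add up to the number of permutations of $V(H)$ with that many cycles. This is at most $(2L+2)^{2k}$. We claim that for such a partition
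\begin{equation}\label{claim}
|\Sigma_\pi|\le C^{1+m+k}\,n^{2-m-k}\,\tau^{2q}\,2^{-e/\ell}.
\end{equation}

Call a vertex of $H$ \emph{special} if it is an end of a walk, an end of a maximal common subpath, or in a class of $\pi$ of size at least two. There are $s\le4+2m+2k$ special vertices. They cut $H$ into $s+m-2$ paths, which we call segments. Each segment is used once throughout or twice throughout. Fix the nodes and labels of the special vertices. There are $n^{s-k}$ choices of nodes.

First consider each segment used once, and the run of complete blocks inside it. If the run has $b\ge1$ blocks, its interior vertices occur in no other factor. Summing over their nodes and averaging over their labels gives an entry of $T^b/n$, which is at most $C\tau^b/n$ in absolute value. Only after these summations do we take absolute values. At most $2s$ blocks are not contained in one segment, and we bound their weights by $C$. What remains factorizes over the segments.

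A segment of length $h$ used once has at most $2\ell$ edges outside its run, each bounded by $C/n$. It therefore contributes at most $C\tau^{h/\ell}/n$.

On a segment of length $h$ used twice, averaging over the interior labels leaves at most $K\prod\alpha p_{uv}$. Let $W_1$ and $W_2$ be the products of the weights of the complete blocks of the two walks inside this segment. These blocks need not be aligned, but $|W_1W_2|\le(W_1^2+W_2^2)/2$. Applying $V\le\sigma$ to each of the two terms shows that the segment contributes at most $C\sigma^{h/\ell}/n$.

The segments used once have total length $2L-2e$, and the others have total length $e$. Since $\sigma\le\tau^2/2$, multiplying the bounds gives \eqref{claim}.

As $L=O(\log n)$, summing \eqref{claim} over $\pi$ shows that a shape contributes at most $C^{1+m}n^{2-m}\tau^{2q}2^{-e/\ell}$. In $\|S\|_F^2$ the two walks have the same ends. If $m=1$ they coincide, and the contribution is at most $Cn2^{-q}\tau^{2q}\le C\tau^{2q}$. If $m=2$ they share a prefix and a suffix, so there are at most $e+1$ shapes for each $e$, and the total is at most $C\tau^{2q}$. The shapes with $m\ge3$ contribute at most $\tau^{2q}\sum_{m\ge3}(CL^3)^mn^{2-m}=o(\tau^{2q})$.

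In $\E Z^2$, the shapes with $m\ge1$ contribute $O(L^3/n)\tau^{2q}$. For $m=0$, the partition into singletons gives $\langle\phi,T^q\phi\rangle^2=\tau^{2q}$, and the other partitions give $O(L^2/n)\tau^{2q}$. The same computation with one walk gives $\E Z=\langle\phi,T^q\phi\rangle+O(L^2/n)\tau^q$. Finally $\langle\phi,T^q\phi\rangle=\tau^q$, because $q$ is even.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Below, $\gamma_1,\gamma_2,\dots$ are positive constants depending only on $K,d,\eps,\delta$.

\emph{Step 1 produces a good candidate.} Apply Markov's and Chebyshev's inequalities to Lemma~\ref{moments}. With probability at least $1-\delta/2$, the computed matrix satisfies $\|S\|_F^2\le C\tau^{2q}$ and $\psi^TS\psi\ge n\tau^q/2$. Since $\|\psi\|^2\le Cn$, this gives $\|S\psi\|^2\ge\gamma_1^2n\|S\|_F^2$. So some scaled row $w$ has $|\langle w,\psi\rangle|\ge\gamma_1n$. For small $\theta_1$, its candidate satisfies
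\begin{equation}\label{good}
|\langle y,\psi\rangle|/n\ge\theta_1\gamma_1-C\theta_1^2\ge\gamma_2 .
\end{equation}

\emph{The conditional means in Steps 2 and 3.} For a weight $\omega$ from Step 2 and $y\in[-1,1]^n$, put
\[
F_{\omega,y}(v,i)=\frac1n\sum_u\omega_{uv}\,c_{uv}\,\lambda_{uv}(x_u,i)\,y_u .
\]
This function depends on $v$ only through $r_v$. Since the blocks of $\lambda$ have zero column sums,
\begin{equation}\label{sound}
|F_{\omega,y}|\le C\ov(y).
\end{equation}
With probability $1-o(1)$, for $k=2,3$, all weights $\omega$ and all $y,y'\in[-1,1]^n$,
\begin{equation}\label{mean}
\frac1n\sum_{u,v}\omega_{uv}\,\E[B^k_{uv}\mid x,\text{classes}]\,y_uy'_v=\frac\eta n\sum_vF_{\omega,y}(v,x_v)\,y'_v+O(n^{-1/3}).
\end{equation}
Indeed, by bilinearity it suffices to check sign vectors. For each choice, Hoeffding's inequality over the random classes bounds the failure probability by $2\exp(-n^{4/3}/C)$, and there are $e^{O(n)}$ choices.

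\emph{Step 2 produces a witness.} Take $y$ as in \eqref{good}, and let $\tilde y(u,i)=Ky_u\one[x_u=i]$. Then $\|T\tilde y\|\ge\tau|\langle\phi,\tilde y\rangle|\ge\gamma_2$. Expand $W$ in $T\tilde y$ and average first over $(u_0,i_0)$. In the term indexed by $(s,j_0,j_1)$ this gives $F_{\omega,y}(u_1,i_1)$, and all the other factors are bounded. Hence one of the weights tried with $y$ has $\|F_{\omega,y}\|^2\ge2\gamma_3$. Write $F_v=F_{\omega,y}(v,x_v)$ for that weight. Since $R=o(n)$, with probability $1-o(1)$,
\[
\sum_{a,i}\bigl|\#\{u\in V_a:x_u=i\}-n_a/K\bigr|=o(n),
\]
and then $n^{-1}\sum_vF_v^2\ge\gamma_3$.

Condition on $x$, the classes and Step 1. The sums $\sum_u\omega_{uv}B^2_{uv}y_u$ have bounded second moments. So \eqref{mean}, applied to a multiple of the bounded vector $(F_v)$, shows that $n^{-1}\sum_vF_vy'_v$ has conditional mean at least $\theta_2\eta\gamma_3-C\theta_2^2-o(1)$. Resampling one entry of $A$ changes this quantity by $O(1/n)$, and does so with probability $O(1/n)$. Its variance is therefore $O(1/n)$, by the Efron--Stein inequality. For small $\theta_2$ we conclude that $n^{-1}\sum_vF_vy'_v\ge\gamma_4$ with probability $1-o(1)$.

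\emph{Step 3 selects a good candidate.} Put $\theta_3=\eta\gamma_4/2$, and condition also on Step 2. For each triple, $nJ$ is a sum of independent bounded variables with total variance at most $Cn$. By Bernstein's inequality, $J$ is within $\theta_3/3$ of its conditional mean, except with probability $2e^{-\gamma_5n}$. By Lemma~\ref{list} there are at most $Cn^2e^{t_0\kappa_{1+\eps}}$ triples. If $\kappa_{1+\eps}\le\gamma_5n/(2t_0)$, this holds for all of them with probability $1-o(1)$.

By \eqref{mean}, the triple found above has $J>\theta_3$. By \eqref{mean} and \eqref{sound}, every triple with $J>\theta_3$ has $\ov(y)\ge\gamma$ for a constant $\gamma>0$. Under $\PP_0$ all the conditional means vanish, so the output is $0$ with probability $1-o(1)$.
\end{proof}

\section{Comparison of the thresholds with and without attributes}

Two upper bounds on $\kappa$ hold for every $K$. First, suppose every table in $\Theta$ has $\rho(\lambda,\lambda)\ge1+2\eps$. The function $\rho$ is Lipschitz for the entrywise maximum norm. So two tables in the same cell of a fine grid have $\rho>1+\eps$, and
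\begin{equation}\label{grid}
\kappa_{1+\eps}\le CR^2 .
\end{equation}
Here no precomputation is needed. Choose each block from a fixed fine net of the admissible blocks. The resulting $e^{O(R^2)}$ tables include one close to $\lambda$, which covers $\lambda$ as a guess of length one.

Second, suppose every table in the \emph{convex hull} of $\Theta$ has KS ratio at least $1+2\eps$. By the triangle inequality, the average of $N$ tables with pairwise $\rho\le1+\eps$ has KS ratio at most $1+\eps+\Delta/N$. Hence $N_{1+\eps}\le\Delta/\eps$, and recovery takes polynomial time for every $R=o(n)$.

For the rest of this section, let $K=2$ and $c_{ab}=d$. Until Theorem~\ref{xor}, let the categories have equal size, with $R\to\infty$. Fix $0\le\beta_2\le\beta_1\le1$, and let $\Theta$ consist of all tables with
\[
\avg_{a,b}\lambda_{ab}^2\ge\beta_1^2,\qquad \avg_{a,b}\lambda_{ab}\ge\beta_2 .
\]
Put $\xi_1=d\beta_1^2$ and $\xi_2=d\beta_2^2$. These are the analogues of the two quantities compared in \cite{Li}, normalized so that the thresholds are at one. The first is the signal-to-noise ratio guaranteed to an observer who knows the table. The second is the ratio guaranteed by the average effect alone, with the attributes ignored.

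\begin{corollary}\label{compare}
In this setting, let $\xi_1>1$.
\begin{enumerate}
\item[(a)] If $\xi_2>1$, weak recovery on $\Theta$ takes polynomial time.
\item[(b)] If $\xi_2<1$, then $\kappa_{1-\eps}$ and $\kappa_{1+\eps}$ both have order $R^2$ for small $\eps$. For $R\le\sqrt n/C$, weak recovery on $\Theta$ takes time $e^{O(R^2)}n^{O(1)}$. The bounds \eqref{low} hold up to degree $\min(R^2,n)/C$. For $R\ge C\sqrt n$, weak recovery on $\Theta$ is impossible.
\end{enumerate}
The constants depend on $d,\beta_1,\beta_2$, and the algorithms need no precomputed list.
\end{corollary}

\begin{proof}
Here $\rho(\lambda,\lambda')=(d/R)\|(\lambda_{ab}\lambda'_{ab})\|\ge d\avg_{a,b}\lambda_{ab}\lambda'_{ab}$. For (a), the constant table $\lambda'=\beta_2$ has $\rho(\lambda,\lambda')\ge\xi_2=\rho(\lambda',\lambda')$. So it covers all of $\Theta$ when $1+\eps\le\xi_2$.

For (b), the upper bound on $\kappa$ is \eqref{grid}. For the lower bound, choose $\beta>\beta_2$ and $\eps$ with $d\beta^2\le1-2\eps$. Then $\beta<\beta_1$. Draw the entries $\lambda_{ab}$, $a\le b$, independently from $\{\pm\beta_1\}$ with mean $\beta$. For two independent tables, the matrix $(\lambda_{ab}\lambda'_{ab}-\beta^2)$ has independent, bounded, centred entries on and above the diagonal. Hoeffding's inequality on a $1/4$-net of the sphere gives
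\begin{equation}\label{random}
\PP\bigl(\rho(\lambda,\lambda')>d\beta^2+\eps\bigr)\le2\cdot9^Re^{-R^2/C}.
\end{equation}
A random table lies in $\Theta$ with probability $1-o(1)$, so conditioning on this event costs only a constant factor. By a union bound, $e^{R^2/C'}$ independent tables from the conditioned law have pairwise $\rho\le1-\eps$ with positive probability, for a large constant $C'$. Now apply Theorem~\ref{main}.
\end{proof}

Structure in the table changes the scale. Suppose that only an unknown set $I$ of $wR$ categories responds to the communities, so that $\lambda_{ab}=\one[a,b\in I]$. Then $\rho(\lambda,\lambda')=d|I\cap I'|/R$. If $dw^2<1<dw$, random sets show that $\kappa_{1\pm\eps}$ has order $R$ for small $\eps$. If $dw^2>1$, Cauchy--Schwarz gives $dw^2\le1+\eps+d/N_{1+\eps}$, so $N_{1+\eps}$ is bounded for small $\eps$. The average of these tables has KS ratio $dw^4+o(1)$, so the convex hull condition above is not necessary.

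We finish with two lower bounds that are not restricted to polynomials. The first shows, with no assumption, that the exponential dependence on $\kappa$ in Theorem~\ref{main}(a) cannot be removed in general. The set it uses is not explicit.

\begin{proposition}\label{count}
Let $K=2$ and $c_{ab}=d>1+\eps$, with equal categories and $C\sqrt n\le R=o(n)$. Fix $\gamma>0$. For large $n$ and every integer $N\ge n^3$, there is a set $\Theta$ with $N_{1+\eps}(\Theta)\le N$ such that every randomized Boolean circuit with $\inf_{\lambda\in\Theta}\E_\lambda\ov(y)\ge\gamma$ has size at least $N/(C\log N)$.
\end{proposition}

\begin{proof}
Let $\mu$ be uniform on the tables with entries $\pm1$. Apply \eqref{random} with $\beta=0$, Proposition~\ref{prior} and \eqref{ovpair}. They give $\E_\mu\ov(y)=o(1)$, uniformly over estimators. So a given circuit has $\E_\lambda\ov(y)\ge\gamma$ for at most half of these tables. It succeeds on $N$ independent samples from $\mu$ with probability at most $2^{-N}$. There are fewer than $2^N$ circuits of size below $N/(C\log N)$, so some sample $\Theta$ defeats them all. Each of its tables has KS ratio $d>1+\eps$, and hence $N_{1+\eps}(\Theta)\le N$.
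\end{proof}

The second concerns the explicit set of all tables with entries $\pm\beta$. In noisy $k$-XOR, a secret $s\in\{\pm1\}^N$ is uniform. A sample consists of $k$ independent uniform indices and the product of the corresponding entries of $s$, multiplied by an independent sign of mean $\beta$. In the null case the product is replaced by a uniform sign. The problem is conjectured to be hard with polynomially fewer than $N^{k/2}$ samples; see \cite{BH} for background and for variants of the sampling rule. We use the following form.

\medskip
\noindent\textbf{XOR hypothesis.} For all fixed odd $k\ge3$ and $\beta\in(0,1)$, no polynomial-time algorithm distinguishes $O(N^{(k-1)/2})$ samples from null samples with advantage bounded away from zero.

\begin{theorem}\label{xor}
Assume the XOR hypothesis. Let $K=2$ and $c_{ab}=d$, and let the categories of the nodes be independent and uniform. Fix $\beta\in(0,1)$ and $\zeta,\gamma>0$. No polynomial-time algorithm achieves $\E_\lambda\ov(y)\ge\gamma$ for all large $n$, all $R\le n^\zeta$ and all tables with entries $\pm\beta$.
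\end{theorem}

The ratio $d\beta^2$ may be any constant. When it exceeds one and $\zeta<1/2$, Theorem~\ref{main}(a) and \eqref{grid} show that weak recovery is possible without a time limit.

\begin{proof}
We may assume $\zeta<1/2$. Choose an integer $Q$ with $\sum_{h\ge3}(4d)^hQ^{2-h}<\gamma/4$, and then an integer $j>Q/\zeta$. Take $\lceil3dn\rceil$ samples of $(2j+1)$-XOR, where $n=N^j$, and identify the indices with $\mathbb Z_N$.

As in \cite{FPV}, we regard tuples of indices as nodes. A sample then consists of two nodes $u,v\in\mathbb Z_N^j$, one more index, and a sign. Draw $m\sim\operatorname{Bin}(\binom n2,4d/n)$, and keep the first $m$ samples that give new pairs of distinct nodes. There are enough samples with probability $1-o(1)$. We obtain a graph $\Gamma\sim G(n,4d/n)$ whose edges $e$ carry independent uniform indices $i_e$. Draw independent uniform signs $w_u$, and multiply the sign of each edge $uv$ by $w_uw_v$. In the planted case that sign now has mean $\beta x_ux_vs_{i_e}$, where the labels $x_u=w_us_{u_1}\cdots s_{u_j}$ are uniform and independent of $s$.

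Next we encode the indices $i_e$ in node attributes. A category is a pair $(b,t)\in[Q]\times\mathbb Z_N^Q$, so $R=QN^Q\le n^\zeta$ for large $N$. Define the symmetric function
\[
I\bigl((b,t),(b',t')\bigr)=t(b')+t'(b).
\]
Choose the colours $b_u\in[Q]$ independently and uniformly. We need vectors $t_u$ with
\begin{equation}\label{system}
t_u(b_v)+t_v(b_u)=i_e\qquad\text{for every edge }e=uv\text{ of }\Gamma .
\end{equation}
View these equations as edges joining the unknowns. A cycle among them is a cycle of $\Gamma$ along which the colours repeat with period two. By the choice of $Q$, the expected number of such cycles is below $\gamma/4$. If there is one, answer ``null''.

Otherwise the equations form a forest, so the left side of \eqref{system} is a surjective homomorphism of $(t_u)$. Draw a uniform solution, by choosing one free value in each component. Because the $i_e$ are uniform, this solution is uniform given $\Gamma$ and the colours. On the forest event, our experiment therefore agrees with the one in which the categories $r_u=(b_u,t_u)$ are uniform and independent of $\Gamma$, and $i_e=I(r_u,r_v)$. We analyse the latter experiment.

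Delete the edges with sign $-1$, and send each remaining edge to $G_1$ or $G_2$ by a fair coin. Each of these graphs follows model \eqref{model}. The table is $\lambda_{aa'}=\beta s_{I(a,a')}$ in the planted case and zero in the null case. Run the supposed algorithm on $G_1$ to get $y$. With $A'$ the adjacency matrix of $G_2$, compute
\[
J=\frac1n\sum_{a,a'}\Bigl|\sum_{u\in V_a,\ v\in V_{a'},\ u\ne v}(A'_{uv}-d/n)\,y_uy_v\Bigr| .
\]
Given $r,x,s,G_1$ and $y$, the entries $A'_{uv}$, $u<v$, are independent. Their means are $(d/n)(1+\lambda_{uv}x_ux_v)+O(n^{-2})$, except on the edges of $G_1$, of which there are $O(n)$ with high probability. The standard deviations of the inner sums add up to $O(R\sqrt n)=o(n)$. Hence, in probability, $J=d\beta\ov(y)^2+o(1)$ in the planted case, and $J=o(1)$ in the null case.

In the planted case, $\ov(y)\ge\gamma/2$ with probability at least $\gamma/2$. Answering ``planted'' when $J>d\beta\gamma^2/8$ thus has advantage at least $\gamma/4-o(1)$. This contradicts the hypothesis.
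\end{proof}

\section{Conclusion}

Attributes that are independent of the communities lower the detectability threshold, but using them has a price when their effects are unknown. For every set of possible effects in model \eqref{model}, a packing number at the KS threshold gives an algorithm and a low-degree lower bound of matching order, up to an arbitrarily small change of the degrees. For two communities, the same number also locates the statistical limit.

Several questions remain. Our XOR reduction uses tables whose entries have mean zero, so hardness all the way to $\xi_2=1$ with $R\ll\sqrt n$ is proved only for low-degree polynomials. We have not determined the constant in the exponent $O(\kappa)$, nor the exact statistical threshold when $R$ has order $\sqrt n$. It would also be of interest to treat unknown densities and attributes that are correlated with the communities, where degrees and attributes may give a starting point for learning the table.

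\begin{thebibliography}{99}\small
\bibitem{Li} Y. Li, Community detection with node attributes and its generalization, arXiv:1604.03601 (2016).
\bibitem{DKMZ} A. Decelle, F. Krzakala, C. Moore and L. Zdeborov\'a, Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications, Phys. Rev. E 84, 066106 (2011).
\bibitem{MNS1} E. Mossel, J. Neeman and A. Sly, Reconstruction and estimation in the planted partition model, Probab. Theory Related Fields 162 (2015).
\bibitem{MNS2} E. Mossel, J. Neeman and A. Sly, A proof of the block model threshold conjecture, Combinatorica 38 (2018).
\bibitem{Mas} L. Massouli\'e, Community detection thresholds and the weak Ramanujan property, STOC (2014).
\bibitem{AS} E. Abbe and C. Sandon, Proof of the achievability conjectures for the general stochastic block model, Comm. Pure Appl. Math. 71 (2018).
\bibitem{HLM} S. Heimlicher, M. Lelarge and L. Massouli\'e, Community detection in the labelled stochastic block model, arXiv:1209.2910 (2012).
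\bibitem{SM} L. Stephan and L. Massouli\'e, Non-backtracking spectra of weighted inhomogeneous random graphs, Math. Stat. Learn. 5 (2022).
\bibitem{PW} Y. Polyanskiy and Y. Wu, Application of the information-percolation method to reconstruction problems on graphs, Math. Stat. Learn. 2 (2019).
\bibitem{AB} E. Abbe and E. Boix-Adser\`a, An information-percolation bound for spin synchronization on general graphs, Ann. Appl. Probab. 30 (2020).
\bibitem{GHL} S. Gong, D. Huang and Z. Li, Fundamental limits of community detection in contextual multi-layer stochastic block models, arXiv:2602.08173 (2026).
\bibitem{HS} S. Hopkins and D. Steurer, Efficient Bayesian estimation from few samples: community detection and related problems, FOCS (2017).
\bibitem{BBKMW} A. Bandeira, J. Banks, D. Kunisky, C. Moore and A. Wein, Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs, COLT (2021).
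\bibitem{Kun} D. Kunisky, Low coordinate degree algorithms II: categorical signals and generalized stochastic block models, arXiv:2412.21155.
\bibitem{SW} Y. Sohn and A. Wein, Sharp phase transitions in estimation with low-degree polynomials, STOC (2025).
\bibitem{DHSS} J. Ding, Y. Hua, L. Slot and D. Steurer, Low degree conjecture implies sharp computational thresholds in stochastic block model, arXiv:2502.15024 (2025).
\bibitem{NC} M. Newman and A. Clauset, Structure and inference in annotated networks, Nat. Commun. 7 (2016).
\bibitem{AS2} E. Abbe and C. Sandon, Recovering communities in the general stochastic block model without knowing the parameters, NIPS (2015).
\bibitem{YP} S. Yun and A. Prouti\`ere, Optimal cluster recovery in the labeled stochastic block model, NIPS (2016).
\bibitem{FP} A. Bandeira, A. El Alaoui, S. Hopkins, T. Schramm, A. Wein and I. Zadik, The Franz--Parisi criterion and computational trade-offs in high dimensional statistics, NeurIPS (2022).
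\bibitem{Blum} A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich, Weakly learning DNF and characterizing statistical query learning using Fourier analysis, STOC (1994).
\bibitem{Ada} R. Adamczak, A note on the Hanson--Wright inequality for random vectors with dependencies, Electron. Commun. Probab. 20 (2015).
\bibitem{Nov} A. Novikoff, On convergence proofs on perceptrons, Symposium on the Mathematical Theory of Automata (1962).
\bibitem{AYZ} N. Alon, R. Yuster and U. Zwick, Color-coding, J. ACM 42 (1995).
\bibitem{BH} G. Bresler and A. Harbuzova, Average-case reductions for $k$-XOR and tensor PCA, arXiv:2601.19016 (2026).
\bibitem{FPV} V. Feldman, W. Perkins and S. Vempala, Subsampled power iteration: a unified algorithm for block models and planted CSP's, arXiv:1407.2774 (2014).
\end{thebibliography}

\end{document}
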